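# The Cost of a Posterior Draw: Local Optimality of Weighted Data Augmentation

Claude

*Autonomous unpublished manuscript*

The data augmentation algorithm of Tanner and Wong (1987) alternates between imputing latent data given the parameter and drawing the parameter given the augmented data. Its discussants asked whether the imputations could be put to better use, for example by importance sampling or without iteration. Much has since been learned about the speed of this particular algorithm. This article determines how well *any* procedure can do, if it knows the augmented posterior and learns the rest only by requesting imputations at parameter values of its choice.

The answer is a single number $\tau$. It is the relaxation time, counted in imputations, of data augmentation when the draw of the parameter is reweighted in the best way. Suppose that a guess at the predictive distribution of the latent data is given, and that the log density ratio of the truth to the guess varies by at most 1. We prove that the least expected number of imputations needed to halve the Hellinger error of the guess, for every such truth, lies between $\tau/120$ and $14\tau$. This holds for every model, in any dimension, without regularity conditions. In this task, memory, nonreversibility, and interaction between chains gain at most a constant factor over weighted data augmentation.

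The weights depend on the guess, but in two situations no guess is needed. For finite latent spaces, and for continuous ones under a compactness condition, the least number of imputations per asymptotically independent draw tends to exactly $\tau$, and two batches of imputations suffice. When the augmented posterior is normal with fixed covariance and the predictive distribution is log-concave, the ordinary unweighted algorithm is optimal up to universal constants.

Two examples of Tanner and Wong are revisited. In the linkage example with large counts, $\tau$ tends to $1/(1-\gamma)$, where $\gamma$ is the fraction of missing information. In the latent-class model for a table of fixed size, $\tau$ is at most linear in the number of subjects, although the posterior is multimodal.

KEY WORDS: Gibbs sampler; Imputation; Lower bounds; Missing information; Relaxation time; Umbrella sampling.

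## 1. INTRODUCTION

This article determines how many imputations are needed to draw from a posterior distribution. Let $y$ be the observed data, $\theta$ the parameter, and $z$ the latent data. Data augmentation presupposes that $p(\theta\mid y,z)$ is known and that $z$ can be imputed from $p(z\mid\theta,y)$. We consider all procedures that use these two resources. Such a procedure may choose each $\theta$ in the light of everything it has seen, and it is charged only for imputations.

The main result is that every such procedure can be replaced by a data augmentation algorithm. Suppose that a procedure is accurate for all predictive distributions near a given one. Record how often it requests an imputation at each $\theta$, and use these frequencies to reweight the draw of the parameter. The resulting reversible Markov process does as well as the procedure, up to universal constants. A lower bound on the relaxation time of all weighted algorithms is therefore a lower bound for all procedures.

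The article is organized as follows. The rest of this section describes the origin of the question and earlier work. Section 2 defines the weighted algorithm and the number $\tau$, and evaluates $\tau$ in the linkage example. Section 3 treats normal augmented posteriors. Section 4 describes a two-batch process for producing many draws. Section 5 treats the latent-class model. Section 6 states and proves the three theorems. Section 7 describes their limits.

The question comes from the discussion of Tanner and Wong (1987). Dempster suggested that Monte Carlo effort might be spent more efficiently on the posterior itself than on successive iterates. Rubin proposed a noniterative method that selects $m$ draws from a pool of $M$, and remarked that the necessary ratio $M/m$ depends on the fraction of missing information. The authors replied that iteration and importance sampling should be combined, and left the best combination open. Later work has mostly bounded the speed of the ordinary algorithm. Liu, Wong, and Kong (1994) identified its rate as a squared maximal correlation. Lee and Zhang (2024) and Ascolani and Zanella (2025) gave nonasymptotic bounds in regression models. Such bounds do not say whether another use of the same imputations would be faster.

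Our formulation follows Kong, McCullagh, Meng, Nicolae, and Tan (2003), who treated the measure underlying a simulation as an unknown parameter. The closest optimality result known to us is that of Greenwood, McKeague, and Wefelmeyer (1998). They found asymptotic information bounds for estimating expectations from the output of a given Gibbs sampler. Information inequalities have also been used to bound the cost of Bernoulli factories (Mendo 2019) and the worst-case cost of sampling with stochastic gradients (Chatterji, Bartlett, and Long 2022). Our bounds range over all adaptive procedures and are matched for each problem separately. The main one is nonasymptotic and free of dimension.

Reweighting is an old idea. It appears in umbrella sampling (Torrie and Valleau 1977) and in the tempered Gibbs sampler (Zanella and Roberts 2019). Fotakis, Kalavasis, and Tzamos (2022) used learned weights to speed up sampling from pairwise comparisons. When each imputation chooses between two states, $\tau$ is the value of the fastest mixing problem of Sun, Boyd, Xiao, and Diaconis (2006). What is new here is that this optimum over weights is also the optimum over all procedures.

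## 2. THE WEIGHTED ALGORITHM

We suppress $y$. The parameter space $\Theta$ and the latent space $Z$ are standard Borel spaces. The augmented posterior $p(\theta\mid z)$ is a known, jointly measurable density with respect to a $\sigma$-finite measure $d\theta$. The unknown object is the predictive distribution $\nu$ of $z$. It determines the posterior density and the imputation distributions by

$$\pi(\theta)=\int p(\theta\mid z)\,\nu(dz),\qquad \nu_\theta(dz)=\frac{p(\theta\mid z)\,\nu(dz)}{\pi(\theta)}. \tag{2.1}$$

We discard any $\theta$ at which $\pi(\theta)$ is zero or infinite. We write $\operatorname{var}_\theta$ for variance under $\nu_\theta$, and $\mu f$ for $\int f\,d\mu$. A draw from $\nu$ gives a draw from the joint posterior without further imputation, so we take the goal to be sampling from $\nu$.

A *procedure* is a measurable randomized rule that chooses $\theta_1$, receives $z_1\sim\nu_{\theta_1}$, chooses $\theta_2$, and so on. It stops after $M$ imputations and returns an output, whose law is denoted by $A_\nu$. Ratios of augmented likelihoods at two values of $\theta$ are determined by $p(\theta\mid z)$ and the prior. A procedure may therefore use them in importance weights or acceptance probabilities.

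A *design* is a finite measure $q$ on $\Theta$, with total mass $|q|$. Put

$$\mathcal E_q(f)=\int \operatorname{var}_\theta(f)\,q(d\theta).$$

Let $\operatorname{osc}f=\sup f-\inf f$. We call $q$ *$\varepsilon$-adequate* for $\nu$ if

$$\operatorname{var}_\nu(f)\le \mathcal E_q(f)+\varepsilon^2(\operatorname{osc}f)^2\quad\text{for all bounded }f, \tag{2.2}$$

and *adequate* if this holds with $\varepsilon=0$. Inequality (2.2) is a weak Poincaré inequality in the sense of Röckner and Wang (2001). Define

$$\tau(\nu,\varepsilon)=\inf\{|q|: q\text{ is }\varepsilon\text{-adequate}\},\qquad \tau(\nu)=\tau(\nu,0).$$

Given a design $q$ and a guess $\nu$, form the weights $w(d\theta)=q(d\theta)/\pi(\theta)$ and the rate $r(z)=\int p(\theta\mid z)\,w(d\theta)$. The weighted algorithm repeats three steps from its current state $z$:

(a) Advance a clock by an exponential time with rate $r(z)$.

(b) Draw $\theta$ from $p(\theta\mid z)\,w(d\theta)/r(z)$.

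(c) Replace $z$ by an imputation at $\theta$.

Its output at time $t$ is the state occupied when the clock passes $t$. If the guess is correct, the process is reversible with Dirichlet form $\mathcal E_q$, and it uses $|q|$ imputations per unit time. Thus $\tau(\nu)$ is the infimum of the relaxation time, measured in imputations.

The ordinary algorithm corresponds to $q$ proportional to $\pi$. Its rate of convergence is $\lambda=\sup_f\operatorname{var}_\pi(\nu_\theta f)/\operatorname{var}_\nu(f)$. Since

$$\operatorname{var}_\nu(f)=\mathcal E_\pi(f)+\operatorname{var}_\pi(\nu_\theta f), \tag{2.3}$$

the design $c\pi$ is adequate exactly when $c\ge1/(1-\lambda)$. For any bounded nonconstant $f$ we therefore have

$$\frac{\operatorname{var}_\nu(f)-\varepsilon^2(\operatorname{osc}f)^2}{\sup_\theta\operatorname{var}_\theta(f)}\le\tau(\nu,\varepsilon)\le\tau(\nu)\le\frac1{1-\lambda}. \tag{2.4}$$

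A second upper bound holds whatever the shape of the posterior. Its proof is the path argument of Diaconis and Stroock (1991), applied with the Fisher length used in path sampling (Gelman and Meng 1998).

*Lemma 1.* Let $\Theta\subset R^p$ be convex, and let $\nu_\theta$ be differentiable in quadratic mean with continuous information matrix $I(\theta)$. Let $\ell(\theta,\theta')$ be the length of the segment from $\theta$ to $\theta'$ in the metric $I$. Then

$$\tau(\nu)\le1+\tfrac12E\,\ell(\theta,\theta')^2,$$

where $\theta$ and $\theta'$ are independent draws from $\pi$.

*Proof.* Parameterize the segment as $\theta(s)$, $0\le s\le1$, with speed $v(s)$ in the metric $I$. By the information inequality, the derivative of $\nu_{\theta(s)}f$ has square at most $v(s)^2\operatorname{var}_{\theta(s)}(f)$. The Cauchy–Schwarz inequality gives

$$(\nu_{\theta'}f-\nu_\theta f)^2\le\ell\int_0^1\operatorname{var}_{\theta(s)}(f)\,v(s)\,ds.$$

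Half the expectation of the left side is the last term of (2.3). Hence $q=\pi+\frac12E\{\ell\int_0^1\delta_{\theta(s)}v(s)\,ds\}$ is adequate, and it has the stated mass.

### Linkage Example

In the genetic linkage example, $z$ is the latent part of the first cell count $y_1$. The distribution $\nu_\theta$ is binomial with index $y_1$ and probability $\rho=\theta/(2+\theta)$. Fisher length is distance in the scale $\phi(\theta)=2\sqrt{y_1}\arcsin\sqrt\rho$, so Lemma 1 gives $\tau\le1+\operatorname{var}_\pi(\phi)$.

Take the uniform prior, multiply the counts $(125,18,20,34)$ by $k$, and let $k\to\infty$. By Laplace's method, $\operatorname{var}_\pi(\phi)\to I_m/I_o$. Here $I_m=57.8$ and $I_o=377.5$ are the missing and observed information for the original counts (Louis 1982).

For a lower bound, let $f(z)=2\sqrt{y_1}\arcsin\sqrt{z/y_1}$, with $z/y_1$ truncated to $[.1,.5]$. The delta method gives $\operatorname{var}_\theta(f)\le1+o(1)$ uniformly for $.05\le\rho\le1/3$. For $\rho<.05$, $f$ is constant except with exponentially small probability. The posterior mode has $\rho=.239$. So under $\nu$ the variable $f$, after centering, is asymptotically normal with variance $1+I_m/I_o$. By (2.4) and Fatou's lemma,

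$$\tau\to1+I_m/I_o=\frac1{1-\gamma}=1.153,$$

where $\gamma=I_m/(I_m+I_o)$ is the fraction of missing information. By Theorem 2, this is the large-count limit of the best possible ratio of imputations to independent draws.

## 3. NORMAL AUGMENTED POSTERIORS

Suppose that the augmented posterior is normal with a covariance matrix that does not depend on the latent data. After a linear change of parameter, and reduction of the latent data to the augmented posterior mean, we have

$$\theta\mid z\sim N(z,I_p). \tag{3.1}$$

Let $s$ be the largest eigenvalue of the covariance matrix of $\nu$, with unit eigenvector $u$. The largest fraction of missing information, as defined in Rubin's discussion, is then $\gamma=s/(1+s)$.

If $\nu$ is normal, then $\lambda=\gamma$ and $\operatorname{var}_\theta(u'z)=s/(1+s)$ for every $\theta$. Applying (2.4) to truncations of $u'z$ gives

$$\tau(\nu)=\frac1{1-\lambda}=\frac1{1-\gamma}.$$

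Weights are of no help in this case.

Theorem 3 extends this conclusion, up to universal constants, to every log-concave $\nu$. It covers the probit algorithm of Albert and Chib (1993) with a normal prior, for every data set, because there $\nu$ is an affine image of a truncated normal distribution. It also covers the proximal sampler for log-concave targets. Chen, Chewi, Salim, and Wibisono (2022) asked whether that sampler can be accelerated. Theorem 3 shows that its relaxation time cannot be beaten by more than constants if the target is accessed only through the conditional draws.

Without log-concavity, weights can matter greatly. Let $p=1$, and let $\nu$ put mass $\frac12$ on each of $\pm a$. An imputation at $\theta=0$ is a draw from $\nu$, so $\tau\le1$. On the other hand, $1-\lambda\le E(\operatorname{sign}z-\operatorname{sign}\theta)^2=4\Phi(-a)$, where $\Phi$ is the normal distribution function.

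## 4. THE TWO-BATCH SAMPLING PROCESS

When many draws are wanted, the weights can be learned and iteration can be avoided. Let $Z=\{0,1,\ldots,d\}$. Identify $\nu$ with the vector $(\nu(1),\ldots,\nu(d))$, and put $B(\nu)=\operatorname{diag}(\nu)-\nu\nu'$. For a design with masses $q_j$ at finitely many points $\theta_j$, let

$$B=B(\nu),\qquad J=\sum_jq_jB(\nu_{\theta_j}).$$

The design is adequate exactly when $J-B$ is nonnegative definite. The following process returns $m$ values.

(a) Use a small first batch of imputations to estimate $\nu$. Choose a design for which $J-B$ is positive definite.

(b) Request $\lceil mq_j\rceil$ imputations at each $\theta_j$. Compute from them the maximum likelihood estimate $\hat\nu$ (Vardi 1985), and the corresponding matrices $\hat B$ and $\hat J$.

(c) Draw $W\sim N(0,\hat B-\hat B\hat J^{-1}\hat B)$, and round $m\hat\nu+\sqrt m\,W$ to an integer vector $K$. Put $K_0=m-\sum_{z\ge1}K_z$.

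(d) Return $K_z$ copies of each $z$, in random order.

If a step cannot be carried out, the output is arbitrary. The noise in (c) brings the variance of the counts up to that of an independent sample. This is a standard device in the asymptotic comparison of experiments (Le Cam 1986).

*Lemma 2.* Fix a finitely supported design and a compact set of strictly positive $\nu$ on which $J-B$ is positive definite. Then the total variation distance between the output of (b)–(d) and $\nu^{\otimes m}$ tends to 0, uniformly on that set.

*Proof.* By compactness it suffices to treat a convergent sequence of values of $\nu$. The imputations form a regular exponential family with natural parameter $\log\{\nu(z)/\nu(0)\}$ and information $mJ+O(1)$. The derivative of $\nu$ with respect to this parameter is $B$. Hence $\sqrt m(\hat\nu-\nu)$ is asymptotically $N(0,BJ^{-1}B)$.

The covariance of $W$ converges in probability to the positive definite matrix $B-BJ^{-1}B$. It follows that, apart from an event of vanishing probability, $\sqrt m(\hat\nu-\nu)+W$ has a density that converges pointwise to that of $N(0,B)$. By Scheffé's theorem, the convergence is in total variation.

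By the local limit theorem, the multinomial distribution is within $o(1)$ in total variation of the rounded $N(m\nu,mB)$ distribution. So $K$ is within $o(1)$ of multinomial. A random ordering of multinomial counts is an independent sample.

## 5. THE LATENT-CLASS MODEL

Let $n$ subjects fall into $C$ observed cells with counts $n_c$, and suppose that there are two latent classes. In the survey table analyzed by Tanner and Wong, $n=3{,}181$ and $C=24$. Let $z_c$ be the number of subjects in cell $c$ who belong to the first class. Let $\theta\in R^p$ be the vector of log-linear parameters, with any positive prior density. Under $\nu_\theta$ the $z_c$ are independent binomial variables, and the logits of their probabilities $\rho_c$ are linear in $\theta$.

Along a segment each $\rho_c$ is monotone, so $2\arcsin\sqrt{\rho_c}$ changes by less than 3.15. Every segment therefore has length at most $3.15\sum_c\sqrt{n_c}\le3.15\sqrt{Cn}$. Lemma 1 gives

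$$\tau(\nu)\le1+5Cn$$

for all data and all such priors. By contrast, the ordinary algorithm is well known to have difficulty crossing between the modes of mixture posteriors (Celeux, Hurn, and Robert 2000).

Linear growth cannot be avoided when the classes are distinct. Choose signs $e_c$, and let $f=n^{-1}\sum_ce_c(2z_c-n_c)$. Then $\operatorname{var}_\theta(f)\le1/n$ and $\operatorname{osc}f=2$. If the prior is symmetric in the class labels, then $\nu f=0$, and (2.4) gives

$$\tau(\nu,\varepsilon)\ge n\{\nu(f^2)-4\varepsilon^2\}.$$

The quantity $f$ measures the agreement between the latent classes and the classification of cells given by the signs. If $\nu(f^2)$ stays away from 0 and $C$ is fixed, then $\tau$ has exact order $n$. A procedure that simply permutes the labels escapes this bound only because it relies on exact symmetry, which a small change in $\nu$ destroys.

## 6. THEORETICAL DEVELOPMENT

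We now prove the results. Write $D(\mu\Vert\mu')$ for Kullback–Leibler divergence and $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ for squared Hellinger distance. Recall that $H^2$ is bounded by $D$ and by the $\chi^2$ divergence. Let $\mu^g$ be the probability distribution proportional to $e^g\mu$, and put

$$\mathcal N_\delta(\nu)=\{\nu^g:\operatorname{osc}g\le\delta\}.$$

The structure of data augmentation enters through the identity

$$(\nu^g)_\theta=(\nu_\theta)^g, \tag{6.1}$$

which is immediate from (2.1). The *design of a procedure under $\nu$* is the measure

$$q(S)=E_\nu\#\{i\le M:\theta_i\in S\}.$$

Its mass is $E_\nu M$, which we may assume to be finite when proving lower bounds.

The first lemma is the information inequality for sequential experiments (Chernoff 1959).

*Lemma 3.* If $q$ is the design of a procedure under $\nu$, and $\nu'$ is equivalent to $\nu$, then

$$D(A_\nu\Vert A_{\nu'})\le\int D(\nu_\theta\Vert\nu'_\theta)\,q(d\theta).$$

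*Proof.* Consider the record consisting of the auxiliary randomness and the first $\min(k,M)$ imputations. The rule for choosing $\theta_i$ is the same under $\nu$ and $\nu'$. By the chain rule, the divergence between the two laws of this record is $E_\nu\sum_{i\le\min(k,M)}D(\nu_{\theta_i}\Vert\nu'_{\theta_i})$. As $k\to\infty$, these divergences increase to the divergence for the full record. The output is a function of the full record, with failure to stop counted as a separate output.

Part (a) of the next lemma is the comparison principle of Holley and Stroock (1987).

*Lemma 4.* (a) If $\mu\le c\mu'$, then $\operatorname{var}_\mu(f)\le c\operatorname{var}_{\mu'}(f)$. (b) If $\operatorname{osc}g\le\delta\le1$, then

$$H^2(\mu,\mu^g)\ge\frac{\operatorname{var}_\mu(g)}{4e},\qquad D(\mu\Vert\mu^g)\le\frac{e^\delta}2\operatorname{var}_\mu(g).$$

*Proof.* Part (a) follows from $\operatorname{var}_\mu(f)=\min_a\int(f-a)^2d\mu$.

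For (b), the density $h=d\mu^g/d\mu$ is at least $e^{-1}$. So $\sqrt h$ is a function of $g$ with slope at least $e^{-1/2}/2$, and $H^2\ge\operatorname{var}_\mu(\sqrt h)\ge\operatorname{var}_\mu(g)/(4e)$. Next, Taylor's formula gives

$$D(\mu\Vert\mu^g)=\log\mu(e^g)-\mu g=\int_0^1(1-t)\operatorname{var}_{\mu^{tg}}(g)\,dt. \tag{6.2}$$

Since $\mu^{tg}\le e^\delta\mu$, part (a) completes the proof.

We can now state the main theorem. In it $\nu$ is the guess, which the procedure may know completely, and $\nu'$ is the truth. We say that a procedure *halves the error on $\mathcal N_\delta(\nu)$ with tolerance $\varepsilon$* if

$$H(A_{\nu'},\nu')\le\tfrac12H(\nu,\nu')+\delta\varepsilon\quad\text{for all }\nu'\in\mathcal N_\delta(\nu). \tag{6.3}$$

Let $N(\nu,\varepsilon)$ be the infimum of $\sup_{\nu'\in\mathcal N_1(\nu)}E_{\nu'}M$ over procedures that satisfy (6.3) with $\delta=1$.

*Theorem 1.* Let $\varepsilon\ge0$.

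(a) If a procedure satisfies (6.3) for some $0<\delta\le1$, and $q$ is its design under $\nu$, then $120q$ is $19\varepsilon$-adequate for $\nu$.

(b) Let $q$ be $\varepsilon$-adequate for $\nu$, and start the weighted algorithm from $\nu$. For every truth $\nu'\in\mathcal N_1(\nu)$, the law $\mu_t$ of the state at time $t$ satisfies

$$H(\mu_t,\nu')\le3e^{-t/e}H(\nu,\nu')+3\varepsilon.$$

The expected number of imputations by time $t$ is at most $e\,t\,|q|$.

(c) Consequently,

$$\frac{\tau(\nu,19\varepsilon)}{120}\le N(\nu,\varepsilon)\le14\,\tau(\nu,\varepsilon/3).$$

*Proof.* For (a), take a bounded nonconstant $f$. Put $g=\delta f/\operatorname{osc}f$ and $\nu'=\nu^g$. Apply (6.3) at $\nu$ and at $\nu'$. The triangle inequality gives

$$H(\nu,\nu')\le\delta\varepsilon+H(A_\nu,A_{\nu'})+\tfrac12H(\nu,\nu')+\delta\varepsilon.$$

Hence $H^2(\nu,\nu')\le8H^2(A_\nu,A_{\nu'})+32\delta^2\varepsilon^2$. By Lemma 3, (6.1), and Lemma 4,

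$$H^2(A_\nu,A_{\nu'})\le\frac e2\,\mathcal E_q(g).$$

Using the lower bound on $H^2(\nu,\nu')$ from Lemma 4, we obtain

$$\operatorname{var}_\nu(g)\le16e^2\mathcal E_q(g)+128e\,\delta^2\varepsilon^2.$$

Multiply by $(\operatorname{osc}f)^2/\delta^2$. Since $16e^2<120$ and $128e<19^2$, part (a) follows.

The proof of (b) has three steps. Write $\nu'=h\nu$. Then $\inf h\le1\le\sup h\le e\inf h$. Let $\pi'$ be the posterior under $\nu'$.

*Step 1: the process is reversible for the truth.* Since $\int r\,d\nu=|q|$, the rate $r$ is finite almost everywhere and is $\nu'$-integrable. The generator is

$$Lf(z)=\int\{\nu'_\theta f-f(z)\}\,p(\theta\mid z)\,w(d\theta),$$

and $|Lf|\le r\operatorname{osc}f$. By (2.1), for bounded $f_1$ and $f_2$,

$$-\int f_1Lf_2\,d\nu'=\int\operatorname{cov}_{\nu'_\theta}(f_1,f_2)\,\pi'(\theta)\,w(d\theta). \tag{6.4}$$

Denote the right side by $\mathcal E'(f)$ when $f_1=f_2=f$.

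Let $P_t$ be the semigroup of the process, killed at any explosion. It satisfies the backward equation $\partial_tP_tf=LP_tf$. The bound on $Lf$ permits differentiation under integrals with respect to $\nu'$. By (6.4), $\int P_t1\,d\nu'$ is constant, so there is no explosion. Also $\int P_sf_1\,P_{t-s}f_2\,d\nu'$ does not depend on $s$, so $P_t$ is self-adjoint. Finally,

$$\frac d{dt}\operatorname{var}_{\nu'}(P_tf)=-2\mathcal E'(P_tf). \tag{6.5}$$

*Step 2: adequacy transfers to the truth.* We have

$$\mathcal E'(f)=\int\Big\{\min_a\int(f-a)^2p(\theta\mid z)\,h(z)\,\nu(dz)\Big\}w(d\theta)\ge(\inf h)\,\mathcal E_q(f).$$

Together with Lemma 4(a) and (2.2), this gives

$$\operatorname{var}_{\nu'}(f)\le e\,\mathcal E'(f)+e\,\varepsilon^2(\operatorname{osc}f)^2. \tag{6.6}$$

*Step 3: error and cost.* By self-adjointness, $\mu_t$ has density $P_t(1/h)$ with respect to $\nu'$. This density has oscillation at most $e-1$. Let $v(t)$ be its variance under $\nu'$, which is the $\chi^2$ divergence of $\mu_t$ from $\nu'$. Since $e(e-1)^2<9$, (6.5) and (6.6) give

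$$v'(t)\le-\frac2e\{v(t)-9\varepsilon^2\}.$$

Thus $v(t)\le e^{-2t/e}v(0)+9\varepsilon^2$. Moreover, $v(0)\le(1+\sqrt e)^2H^2(\nu,\nu')\le9H^2(\nu,\nu')$. This proves the error bound.

For the cost, $\mu_s\le\sup(1/h)\,\nu'\le e\nu$ for every $s$. The expected number of imputations is $\int_0^t\mu_s(r)\,ds\le e\,t\,|q|$.

The left inequality in (c) follows from (a). The right one follows from (b) with $t=5$, because $3e^{-5/e}<\frac12$ and $5e<14$.

*Corollary.* (a) Suppose that a procedure has Hellinger error at most $\varepsilon\in(0,1)$ throughout $\mathcal N_1(\nu)$, and that $E_\nu M=n$. Then a weighted algorithm has error at most $60\varepsilon$ throughout $\mathcal N_1(\nu)$, with at most $900\,n\log(1/\varepsilon)$ imputations in expectation.

(b) Suppose that a procedure satisfies (6.3) with $\varepsilon=0$, and that its design satisfies $q\le n\pi$. Then the ordinary algorithm has $1/(1-\lambda)\le120n$.

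*Proof.* For (a), use the design $120q$ and $t=e\log(1/\varepsilon)$ in Theorem 1, noting that $H(\nu,\nu')\le1$. For (b), $120n\pi$ is adequate.

We turn to many draws, and to procedures that have no guess. Fix a distribution $\nu_0$, and let $\mathcal P=\bigcup_b\mathcal N_b(\nu_0)$. Consider a sequence of procedures, the $m$th of which returns $m$ values using $M_m$ imputations. Call the sequence *valid* if the total variation distance between its output and $\nu^{\otimes m}$ tends to 0, uniformly on each $\mathcal N_b(\nu_0)$. We need the following condition.

*Condition (R).* Either (i) $Z$ is finite, $\nu_0$ is strictly positive, and $\tau(\nu_0)<\infty$; or (ii) $\nu_0$ has no atoms, $\Theta$ is a compact metric space, and $\theta\mapsto\log p(\theta\mid\cdot)$ is continuous into the bounded functions on $Z$ with the supremum norm.

In case (i), $\mathcal P$ contains every strictly positive distribution on $Z$.

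*Theorem 2.* Under Condition (R), every valid sequence satisfies

$$\liminf_m E_\nu M_m/m\ge\tau(\nu)\quad\text{for all }\nu\in\mathcal P.$$

There is a single valid sequence, using two batches of imputations, for which $E_\nu M_m/m\to\tau(\nu)$ for all $\nu\in\mathcal P$.

*Proof.* We first prove the lower bound. Let $q_m$ be the design of the $m$th procedure under $\nu$. Pass to a subsequence along which $|q_m|/m$ tends to its lower limit, which we may assume to be finite.

Fix a bounded $g$ with $\sigma^2=\operatorname{var}_\nu(g)>0$, and compare $\nu$ with $\nu^{g/\sqrt m}$. Sum $(g-\nu g)/\sqrt m$ over the $m$ outputs. By validity and the central limit theorem, the sum converges in law to $N(0,\sigma^2)$ under the first distribution and to $N(\sigma^2,\sigma^2)$ under the second. Divergence is lower semicontinuous, so the divergence between the two outputs has lower limit at least $\sigma^2/2$. Lemmas 3 and 4 then give

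$$\liminf_m\mathcal E_{q_m/m}(g)\ge\operatorname{var}_\nu(g). \tag{6.7}$$

In case (i), pass to a further subsequence along which the quadratic forms $\mathcal E_{q_m/m}$ converge. The form $\operatorname{var}_\nu$ is positive definite modulo constants. So for each $\delta>0$, the design $(1+\delta)q_m/m$ is eventually adequate. In case (ii), pass to a weak limit of $q_m/m$. Since $\operatorname{var}_\theta(g)$ is continuous in $\theta$, (6.7) shows that the limit is adequate. The lower bound follows in both cases.

For the construction, fix $b$ and $0<\delta\le1$. It is enough to find a sequence whose error tends to 0 and whose cost satisfies

$$E_\nu M_m/m\le e^{15\delta}\{\tau(\nu)+\delta\}+o(1), \tag{6.8}$$

both uniformly on $\mathcal N_b(\nu_0)$. We can then let $b\to\infty$ and $\delta\to0$ sufficiently slowly with $m$.

*Case (i).* Measure the distance between $\mu$ and $\mu^g$ by $\operatorname{osc}g$. If $\mu$ and $\nu$ are within $\eta$, then (6.1) and Lemma 4(a) show that

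$$q\text{ adequate for }\mu\quad\Longrightarrow\quad e^{2\eta}q\text{ adequate for }\nu. \tag{6.9}$$

Take a finite $\delta$-net of $\mathcal N_b(\nu_0)$. For each net point $\mu$, choose an adequate design $q^\mu$ with mass at most $\tau(\mu)+\delta$. By Carathéodory's theorem, it may be taken to have finite support.

Since $\tau(\nu_0)<\infty$, finitely many of the distributions $\nu_\theta$ have supports that connect $Z$. In the first batch, request $\lceil\sqrt m\rceil$ imputations from each of them. Ratios of the observed counts give a uniformly consistent estimate of $\nu$. Let $\mu$ be the net point nearest to the estimate. With probability tending to 1, it is within $2\delta$ of $\nu$.

Use the design $e^{5\delta}q^\mu$ in the second batch. By (6.9), on the event just described it satisfies $J\ge e^\delta B$, and its mass is at most $e^{9\delta}\{\tau(\nu)+\delta\}$. Only finitely many designs can be selected. So Lemma 2 applies uniformly, and the complementary event contributes $o(m)$ to the expected cost. This proves (6.8).

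*Case (ii).* We reduce to a finite problem. Choose finitely many points $\theta_j$ such that every $\log p(\theta\mid\cdot)$ is uniformly within $\delta$ of some $\log p(\theta_j\mid\cdot)$. Partition $Z$ into finitely many cells, on each of which every $\log p(\theta_j\mid\cdot)$ varies by at most $\delta$. Discard null cells. Let $\tilde p_j(z)$ be the infimum of $p(\theta_j\mid\cdot)$ over the cell containing $z$.

Retain an imputation $z$ at $\theta_j$ with probability $\tilde p_j(z)/p(\theta_j\mid z)$, which is at least $e^{-\delta}$. A retained imputation has law $\tilde\nu_j\propto\tilde p_j\nu$. Given its cell $c$, it has exactly the law $\nu(\cdot\mid c)$. Also $\nu_\theta\le e^{3\delta}\tilde\nu_j$ when $\theta_j$ is the point chosen for $\theta$.

Let $q$ be adequate for $\nu$. Divide a cell $c$ into pieces $S$ with $\nu(S)\le\eta$. Adequacy applied to their indicators gives $(1-\eta)\nu(S)\le\int\nu_\theta(S)\,q(d\theta)$. Summing and letting $\eta\to0$, we get $\nu(c)\le\int\nu_\theta(c)\,q(d\theta)$. Now move the mass of $q$ to the points $\theta_j$ and multiply by $e^{3\delta}$. The resulting masses $\tilde q_j$ satisfy

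$$\operatorname{var}_\nu(f)\le\sum_j\tilde q_j\operatorname{var}_{\tilde\nu_j}(f),\qquad\nu(c)\le\sum_j\tilde q_j\tilde\nu_j(c). \tag{6.10}$$

The cell labels form a finite problem with known positive functions $\tilde p_j$ in place of $p(\theta_j\mid\cdot)$. Their normalization plays no role in case (i). Apply that construction to the labels, now requiring a design to satisfy both parts of (6.10), the first for functions of the label. Implication (6.9) holds for this requirement too. The least mass of such a design is at most $e^{3\delta}\tau(\nu)$. Enlarging each request by a factor $e^{2\delta}$ supplies the required number of retained imputations with probability tending to 1. Thus (6.8) holds.

The construction yields cell counts $K_c$ that are within $o(1)$ of multinomial. By the second part of (6.10) and the slack factor $e^\delta$, with probability tending to 1 each cell contains at least $K_c$ retained imputations. Return the first $K_c$ from each cell, in random order. Given the labels, these values are independent with laws $\nu(\cdot\mid c)$. Hence the output is within $o(1)$ of $\nu^{\otimes m}$.

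The last theorem identifies a class in which no weights are needed. We use three known facts.

1. If $\mu$ is proportional to $e^{-|z|^2/2}$ times a log-concave measure, then $\operatorname{var}_\mu(f)\le1$ for every 1-Lipschitz $f$ (Brascamp and Lieb 1976).
2. A log-concave density on the line with variance $s$ is bounded by $s^{-1/2}$ (Lovász and Vempala 2007).
3. There is a universal constant $C_0$ such that $\operatorname{var}_\mu(G)\le C_0\|\operatorname{cov}\mu\|_{\rm op}\int|\nabla G|^2d\mu$ for every log-concave $\mu$ on $R^p$ and every smooth $G\in L^2(\mu)$. This is the recently proved Kannan–Lovász–Simonovits conjecture (Bizeul, Klartag, and Lehec 2026).

*Theorem 3.* Assume (3.1), and let $\nu$ be log-concave with $s=\gamma/(1-\gamma)>0$. Then

$$\frac s{64}\le\tau(\nu,\tfrac14)\le\tau(\nu)\le\frac1{1-\lambda}\le1+C_0(1+s).$$

Moreover, there is a log-concave $\nu'$ such that every procedure with Hellinger error at most $.02$ at both $\nu$ and $\nu'$ has $E_\nu M\ge s/400$.

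*Proof.* For bounded $f$, let $G(\theta)=\nu_\theta f$. Then $\nabla G=\operatorname{cov}_\theta(f,z)$, so Fact 1 gives $|\nabla G|^2\le\operatorname{var}_\theta(f)$. The posterior is log-concave, and its covariance has norm $1+s$. Fact 3 and (2.3) give the upper bound.

Let $a$ be the lower quartile of $u'z$ under $\nu$. By Fact 2, $u'z\ge a+\sqrt s/2$ with probability at least $\frac14$. A variable that is at most $x$ with probability at least $\frac14$, and at least $x+\Delta$ with probability at least $\frac14$, has variance at least $\Delta^2/8$. Hence $f=\min\{(u'z-a)^+,\sqrt s/2\}$ has $\operatorname{var}_\nu(f)\ge s/32$ and $(\operatorname{osc}f)^2\le s/4$. Fact 1 and (2.4) give the lower bound.

Finally, put $g=-(u'z-a)^+/\sqrt s$ and $\nu'=\nu^g$. Since $g$ is concave, $\nu'$ is log-concave, and Fact 1 applies to each $(\nu_\theta)^{tg}$ with $t\ge0$. So (6.2) gives $D(\nu_\theta\Vert\nu'_\theta)\le1/(2s)$. Since $\nu(e^g)\le1$,

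$$H^2(\nu,\nu')\ge\operatorname{var}_\nu(e^{g/2})\ge(1-e^{-1/4})^2/8>.078^2.$$

Thus $H(A_\nu,A_{\nu'})\ge.038$, and Lemma 3 gives $E_\nu M\ge2s(.038)^2\ge s/400$.

*Remark 1.* Theorem 1 applies to the Gibbs sampler on a discrete product space. Let $z$ be the full configuration, and let $\theta$ name a block together with the values outside it. Among all ways of using draws from the conditional distributions, a random scan with suitable state-dependent rates is then optimal in the sense of Theorem 1.

*Remark 2.* Part (b) of the corollary applies to any scheme, reversible or not, whose requests follow the posterior. If the scheme halves the error of nearby guesses, it cannot beat the relaxation time of the ordinary algorithm by more than a constant. This does not conflict with the gains from lifting (Chen, Lovász, and Pak 1999), since a lifted chain is built from knowledge of its target.

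*Remark 3.* Averaging the output of the ordinary algorithm inflates variances by as much as $(1+\lambda)/(1-\lambda)$. Under Condition (R), Theorem 2 gives asymptotically independent draws at a cost of at most $1/(1-\lambda)$ imputations each.

*Remark 4.* A draw of $\theta$ alone becomes a draw of $z$ after one more imputation, with no increase in error. The lower bounds therefore apply to procedures that return only $\theta$, after subtracting one imputation per draw.

## 7. PRACTICAL SCOPE OF THE RESULTS

The theorems count imputations and nothing else. The weights in Theorem 1 depend on the guess, and we do not give an efficient way to compute them or to carry out the weighted draw of $\theta$. Theorem 2 learns its weights, but it lets $m\to\infty$ with the problem fixed. Procedures that evaluate the observed-data likelihood, or the unnormalized density of $\nu$, lie outside the model. These include Rubin's algorithm with a general trial density, and parameter expansion based on an exact symmetry.

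Two examples show that Theorem 2 cannot be made uniform over problems.

*The logarithm can be necessary.* Theorem 1 reaches error $\varepsilon$ with $O(\tau\log(1/\varepsilon))$ imputations. To see that this order can be needed, let $\nu$ be uniform on the vertices of a 3-regular expander. Let $\theta$ be a random edge at $z$, so that $\tau$ is bounded. Fix an integer $j$, and take the graph so that its vertices can be divided into $k=300\cdot2^j$ equal classes.

Suppose that $E_\nu M\le j/100$. By Markov's inequality there is a class $S$ such that, under $\nu$, the event that $M\le j/10$ and the output lies in $S$ has probability at least $.9/k$. Put $g(z)=-\{1-\operatorname{dist}(z,S)/j\}^+$. Each imputation has likelihood ratio at least $e^{-1/j}$. So under $\nu^g$ the output lies in $S$ with probability at least $.8/k$.

But $g$ vanishes on 99% of the vertices, so $\nu^g(S)\le.4/k$. The Hellinger error at $\nu^g$ is therefore at least $1/(4\sqrt k)\ge2^{-j/2}/70$. Error $\varepsilon$ thus requires order $\log(1/\varepsilon)$ imputations.

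*Iteration can be necessary.* Let $\nu$ be uniform on a $k\times k$ table, and let $\theta$ be the row or the column of $z$, each with probability $\frac12$. Then $\tau\le2$. By Theorem 1, any fixed accuracy on $\mathcal N_1(\nu)$ is reached at a cost that does not grow with $k$.

Consider instead a procedure that makes at most $n=o(\sqrt k)$ requests in one batch. Let the truth be proportional to

$$h_{ij}=1+\eta(a_i+b_j+c_{ij}),$$

where $\eta=.1$ and the $a_i$, $b_j$, and $c_{ij}$ are independent random signs. This distribution lies in $\mathcal N_1(\nu)$.

The mean of $h$ along a requested line differs from $1+\eta\xi$ by $O(k^{-1/2})$ in expectation, where $\xi$ is the sign of that line. Replacing these means by $1+\eta\xi$ changes the joint law of signs and imputations by $o(1)$. With probability $1-O(n^2/k)$, the lines that cross the requested lines at the imputed cells are distinct, and none of them was requested.

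On this event, each imputation multiplies the prior distribution of the signs by $1+\eta(\zeta+c)/(1+\eta\xi)$. Here $\zeta$ and $c$ are the signs of the crossing line and of the imputed cell. These two signs acquire conditional mean $\eta/(1-\eta^2)$. All other signs, including $\xi$, keep mean 0. At any cell, therefore, at most two of its three signs have nonzero mean.

It follows that $a_i+b_j+c_{ij}$ has expectation at most $.203+o(1)$ at the output. Under the truth its expectation is $.3+o(1)$, and its range is 6. So for some choice of signs, the total variation error is at least $.016-o(1)$.

These results support both sides of the 1987 discussion. For a fixed problem satisfying Condition (R) and many draws, iteration is unnecessary, as Dempster and Rubin suggested, and the best ratio of pool size to draws is $\tau$. For one draw in a large space, iteration can be indispensable. There, for halving the error of a nearby guess, weighted data augmentation is within a constant factor of the best use of the imputations.
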